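\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Nl}{\overline N_\Omega}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\rad}[2]{{\rm rad[#1]}_{#2}F}
\newcommand{\Rad}[2]{\rad{#1}{#2}(\bx,\by)}
\newcommand{\srgc}{{\rm srg}^{c}F}
\newcommand{\srgg}{{\rm srg}^{\Gamma}F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
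\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{The Radius of Subregularity around a Point\\ under Linear Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the distance, over linear perturbations, from a set-valued mapping between finite dimensional spaces to the mappings that fail to be metrically subregular around a point, that is, at all nearby points with a common constant. The formula is exact for semismooth* mappings whose graph either has a separation property for critical values, or is a Lipschitz manifold of dimension at most that of the target space. This includes all mappings with closed subanalytic graph and all semismooth* maximal monotone mappings. The formula is obtained from the one for smooth perturbations by discarding the flat tangent-normal pairs of the graph. For a Lipschitz semismooth* function from a Euclidean space to itself, it gives the least singular value among the limits of \emph{pairwise distinct} Jacobians. For general semismooth* mappings it is an upper bound, which can be strict. We also show that, for all semismooth* mappings, quadratic and $C^1$ perturbations have the same radius.
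\end{abstract}

\section{Introduction}

A radius theorem measures how much the data of a well-posed problem must change for the problem to become ill-posed. The prototype is the Eckart--Young theorem \cite{EckYou}: a nonsingular matrix $A$ satisfies
\[
\inf\{\|B\|\mid A+B\text{ is singular}\}=\|A^{-1}\|^{-1}.
\]
Dontchev, Lewis \& Rockafellar \cite{DonLewRoc} and Dontchev \& Rockafellar \cite{DonRoc} showed that in finite dimensions $A$ may be replaced by a set-valued mapping $F$, with $B$ still linear, if nonsingularity is read as metric regularity, strong metric regularity or strong metric subregularity.

The fourth basic property, metric subregularity, is the one that tolerates both nonisolated solutions and unsolvable neighbouring problems, and it behaves differently. Its radius under semismooth and $C^1$ perturbations was found by Dontchev, Gfrerer, Kruger \& Outrata \cite{DGKO}, who also estimated the Lipschitz radius. Gfrerer \& Kruger \cite{GfrKru} treated Banach and Asplund spaces and added firmly calm and semismooth* perturbations. For error bounds of a single convex inequality, see \cite{KruLopThe}.

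Linear perturbations, the ones in the original question, are set aside in \cite{DGKO,GfrKru}. The obstacle is Robinson's theorem \cite{Rob}, which rests on the work of Hoffman \cite{Hof} and Walkup \& Wets \cite{WalWet}: a polyhedral mapping is subregular at all points of its graph, with one constant. Linear perturbations preserve polyhedrality. Hence the linear radius of such a mapping is infinite, although its $C^1$ radius may be zero \cite[Examples~1.1 and~1.2]{DGKO}. Subregularity can therefore survive linear perturbations for two unrelated reasons: nondegeneracy, as expressed by Gfrerer's first-order condition \cite{Gfr}, and polyhedrality. A formula for the linear radius has to account for both, and for their mixtures. It cannot be read off the first-order data at the reference point; see Example~\ref{E1}.

In this paper we give such a formula. We work with subregularity \emph{around} a point in the sense of Gfrerer \& Outrata \cite{GfrOut22}, which is the property that Robinson's theorem delivers. The spaces are finite dimensional, and $F$ is semismooth* at all points near the reference point. Consider the pairs $(w,\nu)$ formed by a tangent $w$ to $\gph F$ and a limiting normal $\nu$ in the direction $w$. For a polyhedral mapping, they fill a subset of finitely many products $S\times S^\perp$ of subspaces. We call a pair \emph{curved} if this fails in each of its neighbourhoods.

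Our main Theorem~\ref{T1} shows that every linear map which makes a curved pair degenerate is a limit of linear maps which destroy subregularity around the point. Conversely, it shows that only such maps can destroy the property, provided that the graph has the separation property of Definition~\ref{Dsep}, or is a Lipschitz manifold of dimension at most that of the target space. Under either assumption, this identifies the closure of the set of all bad linear perturbations, and so gives the radius in every norm. Closed subanalytic graphs and finite unions of closed convex sets satisfy all the requirements. For these mappings, then, the two reasons above are the only ones. Example~\ref{E3} shows that the converse needs an assumption beyond semismoothness*.

For Lipschitz manifolds of the stated dimension, the formula becomes an Eckart--Young formula from which isolated tangent spaces are omitted (Theorem~\ref{T2}). If the graph is also semialgebraic, it equals the lower limit of the pointwise linear radii considered in \cite{DGKO,GfrKru}. As an illustration, we exhibit a second-order cone complementarity problem with a ray of solutions whose $C^1$ radius is $0$ and whose linear radius is $1/2$. Theorem~\ref{T3} shows that the effect is confined to linear perturbations: quadratic ones are already as harmful as all $C^1$ functions.

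The paper is organized as follows. Section~\ref{S2} collects definitions and known results. Section~\ref{S3} studies tangent-normal pairs of semismooth* sets. Section~\ref{S4} states the radius theorems, reduces the main one to three lemmas, and gives examples. The remaining proofs are in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

\paragraph{Notation and basic conventions}
Throughout, $X$ and $Y$ are nonzero finite dimensional normed spaces, and $L(X,Y)$ carries the operator norm $\|\cdot\|$. We fix auxiliary inner products on $X$ and $Y$ and use them to identify these spaces with their duals. The resulting Euclidean norm on $Z:=X\times Y$ is written $|\cdot|$. Distances and open balls $B_r(z)$ in $Z$ refer to this norm. The mapping $F:X\rightrightarrows Y$ has closed graph, and
\[
\Omega:=\gph F,\qquad \bz:=(\bx,\by)\in\Omega .
\]
All properties considered are local, so closedness near $\bz$ would suffice. We put $\inf\varnothing=+\infty$.

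The orthogonal projector onto a subspace $T$ is $P_T$, and $T_k\to T$ means $P_{T_k}\to P_T$. The subspaces of a given dimension form a compact set. A \emph{polyhedral} set (cone) is a finite, possibly empty, union of convex polyhedral sets (cones). We often use the following fact:
\begin{equation}\label{cover}
\text{if finitely many subspaces cover a nonempty open part of $T$, one of them contains $T$.}
\end{equation}

\paragraph{Subregularity at and around a point}
\begin{definition}
The mapping $F$ is \emph{subregular at} $(x,y)\in\gph F$ with constant $\kappa$ if
\[
d(x',F^{-1}(y))\le\kappa\, d(y,F(x'))\quad\text{for all $x'$ near $x$}.
\]
It is \emph{subregular around} $(\bx,\by)$ if it is subregular, with one and the same constant, at all points of $\gph F$ near $(\bx,\by)$.
\end{definition}

The second notion is \cite[Definition~2.8]{GfrOut22}. The neighbourhood of $x$ may depend on $(x,y)$.

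Call a subspace $L\subset Z$ \emph{admissible} if there are $\kappa>0$ and an open neighbourhood $U$ of $\bz$ such that, for each $z\in\Omega\cap U$,
\begin{equation}\label{adm}
d\big(z',\Omega\cap(z+L)\big)\le\kappa\, d(z'-z,L)\quad\text{for all $z'\in\Omega$ near $z$}.
\end{equation}
For $B\in L(X,Y)$, set
\[
L_B:=\{(u,v)\mid Bu+v=0\},\quad\text{so that}\quad L_B^\perp=\{(x^*,-y^*)\mid B^*y^*+x^*=0\}.
\]
Then $F+B$ is subregular at $(x,y+Bx)$ if and only if \eqref{adm} holds at $z=(x,y)$ for $L=L_B$ and some $\kappa$. Likewise,
\begin{equation}\label{equiv}
F+B\text{ is subregular around }(\bx,\by+B\bx)\iff L_B\text{ is admissible}.
\end{equation}
Indeed, the isomorphism $(x,y)\mapsto(x,y+Bx)$ reduces both claims to $B=0$. In that case, up to equivalence of norms, \eqref{adm} says that $d(x',F^{-1}(y))\le\kappa\|y'-y\|$ for $(x',y')\in\gph F$ near $(x,y)$. Values $y'$ far from $y$ do not matter, because $d(x',F^{-1}(y))\le\|x'-x\|$.

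\paragraph{Normal cones and semismoothness*}
We write $N_\Omega(z)$ and $\Nl(z)$ for the Fr\'echet and limiting normal cones \cite{RocWet}. A sequence \emph{converges to $z$ in the direction $w$} if it has the form $z+t_kw_k$ with $0<t_k\to0$ and $w_k\to w$. The directional cone $\Nl(z;w)$ consists of the limits of vectors $\nu_k\in N_\Omega(z_k)$ along such sequences $z_k\in\Omega$. Allowing $\nu_k\in\Nl(z_k)$ gives the same cone. For $|w|=1$ and $0<\delta<1$, the open convex set
\[
\{z+q\mid |q|<\delta,\ \ang{q,w}>(1-\delta)|q|\}
\]
is called a \emph{$w$-neighbourhood} of $z$.

The set $\Omega$ is \emph{semismooth*} at $z$ if $\ang{\nu,w}=0$ whenever $\nu\in\Nl(z;w)$ \cite{GfrOut21}. Equivalently, for every $\eps>0$,
\begin{equation}\label{ss}
|\ang{\nu,z'-z}|\le\eps|\nu||z'-z|\quad\text{for all $z'\in\Omega$ near $z$ and all $\nu\in\Nl(z')$},
\end{equation}
and it is enough to test Fr\'echet normals \cite[Proposition~3.2]{GfrOut21}. We say that $F$ is \emph{semismooth* around} $\bz$ if $\Omega$ is semismooth* at all its points near $\bz$.

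\begin{definition}\label{Dsep}
\begin{enumerate}
\item[(i)] $\Omega$ has the \emph{separation property} at $z\in\Omega$ if, for each fixed $\nu\in Z$, we have $\ang{\nu,z'-z}=0$ for all $z'\in\Omega$ near $z$ with $\nu\in\Nl(z')$. The neighbourhood may depend on $\nu$.
\item[(ii)] $\Omega$ is a \emph{Lipschitz manifold of dimension $\ell$} near $\bz$ if, in suitable linear coordinates on $Z$, it coincides near $\bz$ with the graph of a Lipschitz function $g$ on an open ball of $\R^\ell$.
\end{enumerate}
\end{definition}

Property (i) is a local version, for linear objectives, of the separation of isocost surfaces used by Luo \& Tseng \cite{LuoTse}. Property (ii) holds with $\ell=\dim X$ for Lipschitz functions and, by the Minty parametrization \cite[Theorem~12.15]{RocWet}, for maximal monotone mappings.

\begin{proposition}\label{Ptame}
A closed subanalytic set, and a finite union of closed convex sets, is semismooth* and has the separation property at each of its points.
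\end{proposition}

\begin{proof}
Semismoothness* is \cite[Proposition~2.10]{GfrOut22}. For separation, it suffices that $\ang{\nu,\cdot}$ takes finitely many values on the set of $z'$ near $z$ with $\nu\in\Nl(z')$. For a union of convex sets, each such value is the maximum of $\ang{\nu,\cdot}$ over one of them. A subanalytic set becomes definable in an o-minimal structure after intersection with a closed ball, and a lower semicontinuous definable function has finitely many critical values \cite{BDLS}. Apply this to the indicator function minus $\ang{\nu,\cdot}$.
\end{proof}

\paragraph{Radius theorems}
Let $\mathcal F_{lin}\subset\mathcal F_{quad}\subset\mathcal F_{C^1}$ be the classes of functions $f:X\to Y$ with $f(\bx)=0$ that are affine, polynomial of degree at most two, and $C^1$ near $\bx$, respectively. In the notation of \cite{GfrKru},
\begin{align*}
\Rad{SR}{\mathcal P}&:=\inf_{f\in\mathcal F_{\mathcal P}}\{\|\nabla f(\bx)\|\mid F+f\text{ is not subregular at }(\bx,\by)\},\\
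\Rad{uSR}{\mathcal P}&:=\inf_{f\in\mathcal F_{\mathcal P}}\{\|\nabla f(\bx)\|\mid F+f\text{ is not subregular around }(\bx,\by)\},
\end{align*}
where `u' stands for `uniform'. The second radius does not exceed the first. The closest predecessor of our results is the following part of \cite[Theorem~3.2]{DGKO}.

\begin{theorem}
$\Rad{SR}{C^1}$ is the infimum of $\|B\|$ over all $B$ for which there are nonzero $w\in L_B$ and $\nu\in L_B^\perp$ with $\nu\in\Nl(\bz;w)$.
\end{theorem}

\section{Tangent-normal pairs of semismooth* sets}\label{S3}

In this section, $\Omega$ may be any closed subset of a Euclidean space $Z$ that is semismooth* at each of its points in an open set $W$. All base points are taken in $\Omega\cap W$. Set
\[
\Gamma:=\cl\{(z,w,\nu)\mid z\in\Omega,\ \nu\in\Nl(z;w)\}.
\]
This set is invariant under separate positive scalings of $w$ and $\nu$. Its elements with $z\in W$ satisfy $\ang{\nu,w}=0$.

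\begin{definition}\label{Dflat}
A finite family $\cS$ of subspaces \emph{covers} an open set $O\subset W\times Z\times Z$ if every $(z,w,\nu)\in\Gamma\cap O$ satisfies $(w,\nu)\in S\times S^\perp$ for some $S\in\cS$. A pair $(w,\nu)$ of nonzero vectors is \emph{flat} at $z$ if some open neighbourhood of $(z,w,\nu)$ is covered by a finite family. Otherwise it is \emph{curved} at $z$.
\end{definition}

If $(w,\nu)$ is curved at $z$, then $(z,w,\nu)\in\Gamma$. Curvedness is preserved under positive scalings, and under limits of triples as long as $w$ and $\nu$ stay nonzero.

To detect the directions in which the \emph{whole} normal cone is thin, define for a subspace $T$
\begin{align*}
\theta(z,T)&:=\max\{|P_T\mu|\mid\mu\in\Nl(z),\ |\mu|\le1\},\\
C(z,T)&:=\{\lim\nu_k\mid\nu_k\in\Nl(z_k),\ \Omega\ni z_k\to z,\ \theta(z_k,T)\to0\}.
\end{align*}
The function $\theta$ is upper semicontinuous in $z$ and Lipschitz in $P_T$. Hence the $\nu_k$ may be taken to be Fr\'echet normals, and the mapping $(z,T)\mapsto C(z,T)$ has closed graph. The cone $C(z,T)$ lies in $T^\perp$, it decreases as $T$ grows, and $C(z,\{0\})=\Nl(z)$. Its interior and boundary are always taken \emph{relative to $T^\perp$}. By \eqref{ss}, for every unit vector $w$ and every $\eps>0$,
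\begin{equation}\label{thin}
\theta(z',\R w)<\eps\quad\text{for all $z'\in\Omega$ in some $w$-neighbourhood of $z$}.
\end{equation}

The first lemma plays the role of Moreau's decomposition with respect to a convex cone.

\begin{lemma}\label{L1}
For $\nu\in C(z,T)$ and $e\in Z$, there is a $p\in Z$ such that
\[
|p|^2\le\ang{e,p},\qquad (z,e-p,\nu+p)\in\Gamma,\qquad \nu+p\in C\big(z,T+\R(e-p)\big).
\]
\end{lemma}

\begin{proof}
Choose $z_k\to z$ and $\nu_k\in N_\Omega(z_k)$ with $\nu_k\to\nu$ and $\theta(z_k,T)\to0$. Fix $k$. For $t>0$, let $z_k+tq(t)$ be a point of $\Omega$ nearest to $z_k+t(\nu_k+e)$. Then $\nu_k+e-q(t)$ is a Fr\'echet normal at that point, and $q(t)$ is bounded. A cluster point $q_k$ of $q(t)$ as $t\downarrow0$ satisfies
\[
\nu_k+e-q_k\in\Nl(z_k;q_k),\qquad \ang{\nu_k,q_k}\le0 .
\]
Semismoothness* at $z_k$ gives $\ang{\nu_k+e-q_k,q_k}=0$, whence $|q_k|^2\le\ang{e,q_k}$. We may assume that $q_k\to q$. Put $p:=e-q$. Then $|p|^2-\ang{e,p}=|q|^2-\ang{e,q}\le0$ and $(z,q,\nu+p)\in\Gamma$.

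If $q=0$, the last assertion follows from $\nu_k+e-q_k\in\Nl(z_k)$. Let $q\ne0$. By \eqref{thin} at $z_k$ and upper semicontinuity, for large $k$ there is a $z_k'\in\Omega\cap B_{1/k}(z_k)$ that has a normal within $1/k$ of $\nu_k+e-q_k$ and satisfies
\[
\theta(z_k',T)\le\theta(z_k,T)+1/k,\qquad\theta(z_k',\R q_k)\le1/k .
\]
Every cluster point of a bounded sequence of normals at the $z_k'$ is orthogonal to both $T$ and $q$. Thus $\theta(z_k',T+\R q)\to0$.
\end{proof}

\begin{lemma}\label{L2}
\begin{enumerate}
\item[\rm(i)] $(z,w,\nu)\in\Gamma$ if and only if $\nu\in C(z,\R w)$. In particular, $\Gamma$ is symmetric in $w$.
\item[\rm(ii)] Every boundary point of $C(z,T)$ belongs to $C(z,T^+)$ for some subspace $T^+\supset T$ with $\dim T^+=\dim T+1$.
\item[\rm(iii)] If $\cS$ covers $O$, $(z,w,\nu)\in O$, $w\in T$ and $\nu\in C(z,T)$, then $T\subset S\subset\nu^\perp$ for some $S\in\cS$.
\end{enumerate}
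\end{lemma}

\begin{proof}
(i) The case $w=0$ is clear. For $w\ne0$, \eqref{thin} gives $\Nl(z;w)\subset C(z,\R w)$, and the `only if' part follows since $C$ has closed graph. Conversely, apply Lemma~\ref{L1} with $T=\R w$ and $e=w$. Both $\nu$ and $\nu+p$ are orthogonal to $w$, so $|p|^2\le\ang{w,p}=0$.

(ii) Let $\nu$ be a boundary point. Take $e_k\in T^\perp$ with $e_k\to0$ and $\nu+e_k\notin C(z,T)$, and let $p_k$ be given by Lemma~\ref{L1}. Then $p_k\to0$ and $\nu+p_k\in C(z,T)$. Hence $e_k-p_k$ is a nonzero vector of $T^\perp$. Any cluster point $T^+$ of the subspaces $T+\R(e_k-p_k)$ has the required properties.

(iii) By (i), $(z,w',\nu)\in\Gamma\cap O$ for all $w'\in T$ near $w$. Each such $w'$ lies in a member of $\cS$ orthogonal to $\nu$. Apply \eqref{cover}.
\end{proof}

\begin{lemma}\label{L3}
Let $|w|=1$, $\eps:=\theta(z,\R w)<\delta$ and $\nu\in\Nl(z)$. Then there is a triple $(z,w',\nu')\in\Gamma$ with
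\[
|w'-w|\le\delta,\qquad|\nu'-\nu|\le\frac{\eps|\nu|}{\delta-\eps},\qquad|\ang{\nu',w}|\ge|\ang{\nu,w}|.
\]
\end{lemma}

\begin{proof}
By the symmetry of $\Gamma$, we may assume $\ang{\nu,w}\ge0$. Since $\eps<\delta$, the function $\mu\mapsto\ang{\mu,w}-\delta|\mu-\nu|$ attains its maximum over $\Nl(z)$ at some $\nu'$. Comparison with $\nu$ gives
\[
\delta|\nu'-\nu|\le\ang{\nu',w}-\ang{\nu,w}\le\eps|\nu'|\le\eps|\nu|+\eps|\nu'-\nu|,
\]
which proves the last two inequalities. For $s>0$, apply Lemma~\ref{L1} to $\nu'$ with $T=\{0\}$ and $e=sw$, obtaining $p_s$. Maximality gives $\ang{w,p_s}\le\delta|p_s|$. Together with $|p_s|^2\le s\ang{w,p_s}$, this yields $|p_s|\le\delta s$. Since $(z,w-p_s/s,\nu'+p_s)\in\Gamma$, it remains to let $s\downarrow0$ along a suitable sequence.
\end{proof}

The next lemma says that, near a flat pair, the normal cones contain a fixed open piece of the orthogonal complement of a member of $\cS$.

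\begin{lemma}\label{L4}
Let $\cS$ cover $O$, and let $(z,w,\nu)\in O$ with $|w|=1$. Suppose that $z_k\to z$ in the direction $w$, $\nu_k\in\Nl(z_k)$ and $\nu_k\to\nu$. Then there are a $T\in\cS$ and a relatively open set $G\subset T^\perp$ such that $w\in T$, $\nu\in\cl G$ and, along a subsequence,
\[
\nu_k\in T^\perp,\qquad G\subset C(z_k,T).
\]
\end{lemma}

\begin{proof}
Choose $r>0$ with $B_r(z)\times B_r(w)\times B_r(\nu)\subset O$. Choose $\delta\in(0,r)$ smaller than all positive numbers among $d(w,S)$, $S\in\cS$. By \eqref{thin}, $\theta(z_k,\R w)\to0$. So, for all large $k$ and all $\mu\in\Nl(z_k)\cap B_{r/2}(\nu)$, Lemma~\ref{L3} applied to $\mu$ produces a triple $(z_k,w',\mu')\in\Gamma\cap O$. Some $S\in\cS$ contains $w'$ and is orthogonal to $\mu'$. As $d(w,S)\le\delta$, it contains $w$. Hence $|\ang{\mu,w}|\le|\ang{\mu',w}|=0$, that is,
\begin{equation}\label{orth}
\Nl(z_k)\cap B_{r/2}(\nu)\subset w^\perp\quad\text{for large $k$}.
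\end{equation}

Let $T_k$ have maximal dimension subject to $\nu_k\in C(z_k,T_k)$. By Lemma~\ref{L2}(ii), $\nu_k$ is an interior point of this cone. For large $k$, \eqref{orth} therefore gives $w\in T_k$. By Lemma~\ref{L2}(iii), every $\mu\in T_k^\perp$ near $\nu_k$ is orthogonal to a member of $\cS$ containing $T_k$. By \eqref{cover}, one such member $S$ satisfies $T_k^\perp\subset S^\perp$, so $T_k=S\in\cS$. Pass to a subsequence with $T_k=T$.

For each $S\in\cS$ that strictly contains $T$, pick a nonzero $a_S\in S\cap T^\perp$. By Lemma~\ref{L2}(ii) and (iii), every boundary point of $C(z_k,T)$ in $B_r(\nu)$ is orthogonal to some $a_S$. Removing the hyperplanes $a_S^\perp$ from $T^\perp\cap B_r(\nu)$ leaves finitely many relatively open convex cells, which do not depend on $k$. Take a cell whose closure contains $\nu_k$. It meets $C(z_k,T)$ and misses its boundary, so it lies in $C(z_k,T)$. Along a subsequence this is always the same cell $G$.
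\end{proof}

We say that $\Omega$ has the \emph{gap property} on an open set $V\subset W$ if, for every unit vector $w$, there is an $\eps>0$ such that $\theta(z,\R w)\notin(0,\eps)$ for all $z\in\Omega\cap V$. The induction below follows the familiar proof that locally conical sets are polyhedra; cf.\ \cite{RouSan}.

\begin{lemma}\label{L5}
Let $\Omega$ have the gap property on $V$.
\begin{enumerate}
\item[\rm(i)] If $V$ contains a $w$-neighbourhood of $z$, then $\Omega$ coincides in some $w$-neighbourhood of $z$ with $z+K$, where $K$ is a polyhedral cone.
\item[\rm(ii)] If $z\in V$, then $\Omega$ coincides near $z$ with $z+K$, where $K$ is a polyhedral cone.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) implies (ii). Indeed, each unit vector $w$ is interior to a convex polyhedral cone $Q_w$ such that, on $Q_w\setminus\{0\}$ and near the origin, $\Omega-z$ agrees with a polyhedral cone $K_w$. Finitely many $Q_w$ cover $Z$. Let $K$ be the union of $\{0\}$ and the corresponding sets $K_w\cap Q_w$.

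We prove (i) by induction on $\dim Z$, noting that (ii) is trivial in dimension zero. By \eqref{thin} and the gap property, there is a $w$-neighbourhood $V_0\subset V$ of $z$ in which all normals are orthogonal to $w$. Let $z'\in\Omega\cap V_0$ and $\rho(t):=d(z'+tw,\Omega)^2$. For small $|t|$, a point $a_t\in\Omega$ nearest to $z'+tw$ lies in $V_0$. We have $\rho(s)\le|z'+sw-a_t|^2$, with equality at $s=t$. Thus $\rho'(t)=2\ang{z'+tw-a_t,w}=0$ wherever the derivative exists. Being locally Lipschitz, $\rho$ vanishes near $0$. By connectedness, each segment in $V_0$ parallel to $w$ either lies in $\Omega$ or misses it.

Fix $z_1=z+t_1w\in V_0$. We claim that $\Omega$ coincides near $z_1$ with $z_1+K$ for a polyhedral cone $K$. If $z_1\notin\Omega$, take $K=\varnothing$. Otherwise $\Omega$ coincides near $z_1$ with $z_1+\Omega_1+\R w$, where $\Omega_1:=(\Omega-z_1)\cap w^\perp$. For small $a\in\Omega_1$, the normals to $\Omega_1$ at $a$ in the space $w^\perp$ are the normals to $\Omega$ at $z_1+a$. So $\Omega_1$ is semismooth* and has the gap property near $0$, and the claim follows from (ii) in $w^\perp$. Finally, if $z+q\in V_0$ and $|q|$ is small, then $z_1+q\in V_0$, and
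\[
z+q\in\Omega\iff z_1+q\in\Omega\iff q\in K.\qedhere
\]
\end{proof}

\section{Radii of subregularity around a point}\label{S4}

Let $F$ be semismooth* around $\bz$. We compare two sets of linear maps:
\begin{align*}
\Sigma&:=\{B\mid F+B\text{ is not subregular around }(\bx,\by+B\bx)\},\\
\Sigma^c&:=\{B\mid L_B\times L_B^\perp\text{ contains a pair that is curved at }\bz\}.
\end{align*}
Thus $B\in\Sigma^c$ means that $Bu=-v$ and $B^*y^*=-x^*$ for some curved pair $((u,v),(x^*,-y^*))$. Normalizing the pairs shows that $\Sigma^c$ is closed. By definition, $\Rad{uSR}{lin}=\inf_{B\in\Sigma}\|B\|$. The constants needed below are
\begin{align*}
\srgc(\bx,\by)&:=\inf\{\|B\|\mid B\in\Sigma^c\},\\
\srgg(\bx,\by)&:=\inf\{\|B\|\mid(\bz,w,\nu)\in\Gamma\text{ for some nonzero }w\in L_B,\ \nu\in L_B^\perp\}.
\end{align*}

\begin{theorem}\label{T1}
Let $X$ and $Y$ be finite dimensional, and let $F:X\rightrightarrows Y$ have closed graph and be semismooth* around $(\bx,\by)$. Then
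\begin{equation}\label{upper}
\Sigma^c\subset\cl\Sigma,\qquad\Rad{uSR}{lin}\le\srgc(\bx,\by).
\end{equation}
Suppose, in addition, that one of the following conditions holds:
\begin{enumerate}
\item[\rm(a)] $\gph F$ has the separation property at all its points near $(\bx,\by)$;
\item[\rm(b)] $\gph F$ is a Lipschitz manifold of dimension $\ell\le\dim Y$ near $(\bx,\by)$.
\end{enumerate}
Then
\begin{equation}\label{exact}
\cl\Sigma=\Sigma^c,\qquad\Rad{uSR}{lin}=\srgc(\bx,\by).
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] By Proposition~\ref{Ptame}, \eqref{exact} holds with no further assumptions if $\gph F$ is closed and subanalytic (for instance, semialgebraic), or is a finite union of closed convex sets.
\item[(ii)] Under (a) or (b), subregularity around $(\bx,\by)$ survives all small linear perturbations if and only if every pair $((u,0),(0,-y^*))$ with $u\ne0$ and $y^*\ne0$ is flat. Gfrerer's condition \cite{Gfr} excludes degenerate pairs of this kind, whereas in Robinson's theorem they may occur but are flat.
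\item[(iii)] Let the norms be Euclidean. By Parrott's theorem \cite{Par}, a matrix with one prescribed row and one prescribed column can be completed so that its norm is the larger of their norms. Hence $\srgc(\bx,\by)$ is the infimum of $\max\{\|v\|,\|x^*\|\}$ over the curved pairs with $\|u\|=\|y^*\|=1$.
\item[(iv)] Finite dimensionality matters. For the identity on $\ell_2$, all pairs are flat. Yet the linear radius is $1$: adding $-I+K$, with $K$ small, compact and injective, produces an operator whose range is not closed.
\end{enumerate}
\end{remark}

In case (b), normals can be eliminated. Let $g$ be as in Definition~\ref{Dsep}(ii). Fix any set $D\subset\Omega$ that corresponds to a full-measure set of differentiability points of $g$. For $z\in D$, let $T_z$ be the tangent space to $\Omega$, so that $N_\Omega(z)=T_z^\perp$. Define the compact family
\[
\cT:=\{\lim T_{z_k}\mid D\ni z_k\to\bz,\text{ and the spaces $T_{z_k}$ are pairwise distinct}\}.
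\]
Limits of tangent spaces are the basis of the subspace containing derivative of \cite{GfrOut22}. The requirement of distinctness is what removes the flat part.

\begin{theorem}\label{T2}
Under the assumptions of Theorem~\ref{T1}, including \emph{(b)},
\begin{equation}\label{EY}
\Rad{uSR}{lin}=\inf\Big\{\frac{\|v\|}{\|u\|}\;\Big|\;(u,v)\in T\in\cT,\ u\ne0\Big\}.
\end{equation}
If $\gph F$ is also semialgebraic, then
\begin{equation}\label{pt}
\Rad{uSR}{lin}=\liminf_{\gph F\ni(x,y)\to(\bx,\by)}\rad{SR}{lin}(x,y).
\end{equation}
\end{theorem}

For a Lipschitz function $F:\R^n\to\R^n$ that is semismooth* around $\bx$, and Euclidean norms, \eqref{EY} is the least singular value among all limits of pairwise distinct Jacobians $\nabla F(x_k)$ with $x_k\to\bx$.

Flat pairs stop being harmless as soon as a quadratic term is allowed. The next two statements need neither (a) nor (b).

\begin{theorem}\label{T3}
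Let $X$ and $Y$ be finite dimensional, and let $F$ have closed graph and be semismooth* around $(\bx,\by)$. Then
\[
\Rad{uSR}{quad}=\Rad{uSR}{C^1}=\srgg(\bx,\by).
\]
\end{theorem}

The case of infinite radii leads back to polyhedrality. Compare the characterization of convex polyhedra by Lipschitz continuity of their parallel sections in \cite{WalWet}.

\begin{corollary}\label{C1}
In the setting of Theorem~\ref{T3}, $\gph F$ coincides with a polyhedral set near $(\bx,\by)$ if and only if
$\Rad{uSR}{lin}=\rad{uSR}{lin}^{-1}(\by,\bx)=+\infty$.
\end{corollary}

Theorem~\ref{T1} rests on the following three lemmas, proved in Section~\ref{S5}. In each of them $F$ is semismooth* around $\bz$. Call an orthogonal pair $(w,\nu)$ of nonzero vectors \emph{obstructing} if no subspace $L$ with $w\in L\subset\nu^\perp$ is admissible.

\begin{lemma}\label{LU}
Let $(w,\nu)$ be curved at $\bz$. Then there are a subspace $T\ni w$ and a relatively open set $G\subset T^\perp$ with $\nu\in\cl G$ such that the obstructing pairs are dense in $T\times G$.
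\end{lemma}

\begin{lemma}\label{La}
Under \emph{(a)}, a subspace $L$ is admissible if $L\times L^\perp$ contains no pair that is curved at $\bz$.
\end{lemma}

\begin{lemma}\label{Lb}
Assume \emph{(b)}, and let $\dim L=\dim X$.
\begin{enumerate}
\item[\rm(i)] If $L\cap T\ne\{0\}$ for some $T\in\cT$, then $L\times L^\perp$ contains a pair that is curved at $\bz$.
\item[\rm(ii)] If $L\cap T=\{0\}$ for all $T\in\cT$, then $L$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T1} and of \eqref{EY}]
Let $(w,\nu)\in L_B\times L_B^\perp$ be curved. By Lemma~\ref{LU}, it is the limit of obstructing pairs $(w_k,\nu_k)$. All these pairs are orthogonal, so there are orthogonal maps $R_k\to I$ that take $\R w$ to $\R w_k$ and $\R\nu$ to $\R\nu_k$. The subspaces $R_kL_B$ are not admissible. For large $k$ they have the form $L_{B_k}$, with $B_k\to B$. By \eqref{equiv}, $B\in\cl\Sigma$. This proves \eqref{upper}.

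Under (a), Lemma~\ref{La} gives $\Sigma\subset\Sigma^c$, and \eqref{exact} follows because $\Sigma^c$ is closed. Under (b), consider the closed set
\[
\Sigma':=\{B\mid L_B\cap T\ne\{0\}\text{ for some }T\in\cT\}.
\]
Lemma~\ref{Lb} and \eqref{upper} give $\cl\Sigma\subset\Sigma'\subset\Sigma^c\subset\cl\Sigma$. This proves \eqref{exact}. It also proves \eqref{EY}, since for $u\ne0$ the least norm of an operator with $Bu=-v$ is $\|v\|/\|u\|$.
\end{proof}

The norms in the following examples are Euclidean, and the reference point is the origin.

\begin{example}\label{E1}
Define $F_1,F_2:\R^2\to\R$ by
\[
F_1(x)=\max\{0,x_2(1+x_1)\},\qquad F_2(x)=\max\{0,x_2+x_1^2\}.
\]
Both arise from $\max\{0,x_2\}$ by a change of variables tangent to the identity. So they are subregular around the origin, and their graphs have the same directional normal cones there.

Near the origin, $\gph F_1$ consists of a half-plane and a curved sheet that meet along a straight line. The half-plane and the line are each accounted for by one subspace. The curved pairs are the pairs of nonzero vectors in $T\times T^\perp$, where $T=\{y=x_2\}$ is the tangent plane of the sheet. Hence $\Sigma^c$ consists of the single map $x\mapsto-x_2$, and the linear radius is $1$.

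For $F_2$ the crease is a parabola, and the radius is $0$. Indeed, for $0<\eps<1$, the function $F_2(x)-\eps x_2$ vanishes only at the origin and equals $\eps t^2$ at $(t,-t^2)$. This also shows that $\Sigma$ need not be closed.
\end{example}

\begin{example}\label{E2}
Let $K=\{(x_0,x')\in\R\times\R^2\mid|x'|\le x_0\}$, $A={\rm diag}(0,1,1)$ and $F(x)=Ax+N_K(x)$. This mapping is maximal monotone and semialgebraic, and $F^{-1}(0)$ is a ray. Since $A$ is singular, the interior points of $K$ give $\srgg(0,0)=0$. Thus the quadratic and $C^1$ radii in Theorem~\ref{T3} vanish.

Almost every point of the graph has tangent space $\gph A$ or $\{0\}\times\R^3$, or else has the form
\[
x=t(1,\omega),\qquad y=Ax+s(-1,\omega),\qquad t,s>0,\quad|\omega|=1 .
\]
The first two spaces contribute nothing to $\cT$. At the remaining points, the tangent vectors are
\[
u=(\alpha,\alpha\omega+\xi),\qquad v=\big(-\lambda,(\alpha+\lambda)\omega+(1+s/t)\xi\big),\qquad\alpha,\lambda\in\R,\quad\xi\perp\omega .
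\]
They satisfy $\|v\|^2\ge\alpha^2/2+|\xi|^2\ge\|u\|^2/4$, with equality when $\xi=0$ and $\lambda=-\alpha/2$. Different $\omega$ give different spaces. By \eqref{EY}, $\rad{uSR}{lin}(0,0)=1/2$.
\end{example}

\begin{example}[The inequality in \eqref{upper} can be strict]\label{E3}
Let $\psi(t)=t^4\sin^2(\pi/t)$ with $\psi(0)=0$; this is a $C^1$ function. Let $F:\R^2\rightrightarrows\R$ have the closed graph $\Omega=H\cup\bigcup_{k\ge1}R_k$, where
\[
H=\{(x,y)\mid y\ge x_2+\psi(x_1)\},\qquad R_k=\Big[\frac1{k+1},\frac1k\Big]\times\{0\}\times\{k^{-5}\}.
\]
Away from the origin, $\Omega$ is locally a finite union of semismooth* sets, and hence semismooth* \cite[Proposition~3.5]{GfrOut21}. The endpoints of $R_k$ lie in $H$. So a Fr\'echet normal $\nu$ at $z\in R_k\setminus H$ is orthogonal to $e_1=(1,0,0)$, and $|\ang{\nu,z}|\le(k+1)k^{-5}|\nu||z|$. Fr\'echet normals at points of $H$ are normals to $H$. Thus $\Omega$ is semismooth* at the origin too.

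Normals to $H$ are multiples of $(\psi'(x_1),1,-1)$. Hence Fr\'echet normals close to $(0,0,\pm1)$ occur only on the segments, and points of the segments can converge only in directions parallel to $e_1$. Consequently, all pairs of nonzero vectors in $L_0\times L_0^\perp$ are flat, with $\cS=\{\R e_1\}$. Since $\Sigma^c$ is closed, $\srgc(0,0)>0$.

However, $F$ is not subregular at the origin. At $x^k=((k+\frac12)^{-1},0)$ we have $d(0,F(x^k))\le k^{-5}$, while the distance from $x^k$ to $F^{-1}(0)=\{x_2+\psi(x_1)\le0\}$ is at least $\frac12(k+\frac12)^{-4}$ for large $k$.
\end{example}

\section{Proofs of the estimates for the radii}\label{S5}

Throughout, $W$ is an open neighbourhood of $\bz$ in which $\Omega$ is semismooth* and, where assumed, satisfies (a) or (b). All neighbourhoods of $\bz$ are taken inside $W$.

\subsection{Linear perturbations: the upper estimate}

We prove Lemma~\ref{LU}.

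\emph{Step 1: a necessary condition for admissibility.} Let $L$ be admissible, with $\kappa$ and $U$ as in \eqref{adm}. We claim that
\begin{equation}\label{nec}
|\ang{\mu,e}|\le(1+\kappa)\,|P_L\mu|\;d(e,T)\quad\text{whenever }z\in\Omega\cap U,\ \mu\in C(z,T),\ e\in L.
\end{equation}
First let $\mu$ be any Fr\'echet normal at $z\in\Omega\cap U$, and put $a:=P_L\mu$. For $z'\in\Omega$ near $z$, let $z''$ be a point of $\Omega\cap(z+L)$ nearest to $z'$. Then $|z''-z|\le2|z'-z|$, and
\[
\ang{a,z'-z}=\ang{\mu,z''-z}+\ang{a,z'-z''}\le o(|z'-z|)+\kappa|a|\,|P_{L^\perp}(z'-z)|.
\]
So $a$ is a Fr\'echet subgradient at $z$ of the sum of the indicator function of $\Omega$ and the convex Lipschitz function $\kappa|a||P_{L^\perp}(\cdot-z)|$. By the limiting sum rule \cite[Exercise~10.10]{RocWet}, $a=\mu'+b$ with $\mu'\in\Nl(z)$, $b\in L^\perp$ and $|b|\le\kappa|a|$. For $e\in L$ and any subspace $T$, it follows that
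\[
|\ang{\mu,e}|=|\ang{\mu',e}|\le(1+\kappa)|P_L\mu|\big(d(e,T)+\theta(z,T)|e|\big).
\]
Passing to the limit along the sequences that define $C(z,T)$ gives \eqref{nec}.

\emph{Step 2: the choice of $T$.} Say that a family $\cS$ \emph{catches} $(T',\mu)$ if $T'\subset S\subset\mu^\perp$ for some $S\in\cS$. Say that a subspace $T$ with $w\in T\subset\nu^\perp$ has \emph{finite type} if one finite family catches all $(T',\mu)$ such that $\mu\in C(z,T')$ and $(z,T',\mu)$ is close enough to $(\bz,T,\nu)$.

Since $(w,\nu)$ is curved, Lemma~\ref{L2}(i) shows that $\R w$ does not have finite type. Among the subspaces with $w\in T\subset\nu^\perp$ that do not have finite type, fix one, $T$, of maximal dimension.

The subspaces $T^+$ with $T\subset T^+\subset\nu^\perp$ and $\dim T^+=\dim T+1$ have finite type, and they form a compact, possibly empty, set. Take a finite subcover, and let $\cS$ be the union of the associated families. Then there is an $r>0$ such that $\cS$ catches $(T^+,\mu)$ whenever
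\begin{equation}\label{catch}
\begin{gathered}
z\in B_r(\bz),\qquad\mu\in C(z,T^+)\cap B_r(\nu),\qquad\dim T^+=\dim T+1,\\
T^+\supset T'\ \text{ for some $T'$ with }\|P_{T'}-P_T\|<r .
\end{gathered}
\end{equation}
Otherwise, letting $r\downarrow0$, we would find uncaught triples converging to $(\bz,T^+,\nu)$ with $T^+$ in the above compact set. Enlarge $\cS$ so that it contains $Z$ and $T$ and is closed under intersections.

\emph{Step 3: normal cones of uniform size.} As $T$ does not have finite type, there are $(z_k,T_k,\nu_k)\to(\bz,T,\nu)$ such that $\nu_k\in C(z_k,T_k)$ and $\cS$ does not catch $(T_k,\nu_k)$. In particular, $T_k\ne T$. We may assume that $\dim T_k=\dim T$, that all three components are within $r$ of their limits, and that the smallest member $S_0$ of $\cS$ containing $T_k$ does not depend on $k$.

Since $(T_k,\nu_k)$ is not caught, $P_{S_0}\nu_k\ne0$. Put $a_k:=P_{S_0}\nu_k/|P_{S_0}\nu_k|$. Then $\ang{\nu_k,a_k}>0$, and $a_k\in T_k^\perp$ because $T_k\subset S_0$ and $\nu_k\in T_k^\perp$.

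By Lemma~\ref{L2}(ii) and \eqref{catch}, each boundary point of $C(z_k,T_k)$ in $B_r(\nu)$ is orthogonal to a member of $\cS$ containing $T_k$. It is therefore orthogonal to $S_0$, and so to $a_k$. The convex set
\[
G_k:=\{\mu\in T_k^\perp\cap B_r(\nu)\mid\ang{\mu,a_k}>0\}
\]
thus contains $\nu_k$ but no boundary point of $C(z_k,T_k)$. Hence $G_k\subset C(z_k,T_k)$.

We may assume that $a_k\to a$. Then $a\in T^\perp$, $|a|=1$ and $\ang{\nu,a}\ge0$. The set
\[
G:=\{\mu\in T^\perp\cap B_r(\nu)\mid\ang{\mu,a}>0\}
\]
is relatively open and contains $\nu+sa$ for small $s>0$. So $\nu\in\cl G$.

\emph{Step 4: obstructing pairs.} Each $T^\perp\cap T_k^\perp$ is a proper subspace of $T^\perp$. The vectors $\hat\nu\in G$ that lie in none of them are therefore dense in $G$. Fix such a $\hat\nu$, and put $\eta_k:=P_{T_k}\hat\nu$. Then $0\ne\eta_k\to0$, and $\hat\nu-\eta_k\in G_k$ for large $k$. Along a subsequence, $\eta_k/|\eta_k|$ converges to a unit vector $\eta\in T$.

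Take any $\hat w\in T$ with $\ang{\eta,\hat w}\ne0$; such vectors are dense in $T$. Suppose that $L$ is admissible and $\hat w\in L\subset\hat\nu^\perp$. For large $k$, apply \eqref{nec} at $z_k$ to $T_k$, $\mu=\hat\nu-\eta_k$ and $e=\hat w$. Since $P_L\hat\nu=0$, we obtain
\[
|\ang{\eta_k,\hat w}|\le(1+\kappa)\,|\eta_k|\;d(\hat w,T_k).
\]
Divide by $|\eta_k|$ and use $d(\hat w,T_k)\to0$. This gives $\ang{\eta,\hat w}=0$, a contradiction. So $(\hat w,\hat\nu)$ is obstructing.\qed

\subsection{The lower estimate under the separation property}

Both lower estimates use the following criterion. It combines the standard slope argument for subregularity (cf.\ \cite{Gfr,Kru}) with Hoffman's bound for subspaces. It does not require semismoothness*.

\begin{lemma}\label{LH}
Let $L$ be a subspace, $r>0$, and $\cS$ a finite family of subspaces. Suppose that, whenever
\begin{equation}\label{seq}
\begin{gathered}
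z\in\Omega\cap B_r(\bz),\qquad z_k\to z\text{ in the direction }w,\qquad|w|=1,\qquad d(w,L)<r,\\
\nu_k\in\Nl(z_k),\qquad\nu_k\to\nu,\qquad|P_L\nu|<r|\nu|,
\end{gathered}
\end{equation}
there are an index $k$ and an $S\in\cS$ with $(z_k-z,\nu_k)\in S\times S^\perp$. Then $L$ is admissible.
\end{lemma}

\begin{proof}
Write $P:=P_{L^\perp}$. Choose $h>0$ such that, for all $S\in\cS$ and $b\in P(S)$, there is a $q\in S$ with $Pq=b$ and $|q|\le h|b|$. Choose $c>0$ with $c<r(1-c)$ and $ch<1$. We show that \eqref{adm} holds with $\kappa=2/c$ at each $z\in\Omega\cap B_r(\bz)$.

Put $M:=\Omega\cap(z+L)$ and $\varphi:=|P(\cdot-z)|$. If \eqref{adm} fails, there are $z_k'\to z$ in $\Omega$ with $\varphi(z_k')<c\rho_k/2$, where $\rho_k:=d(z_k',M)$. Let $z_k$ minimize $\varphi+c|\cdot-z_k'|$ over $\Omega$. Then
\[
\varphi(z_k)+c|z_k-z_k'|<c\rho_k/2 .
\]
Hence $z_k\to z$, $|z_k-z|\ge d(z_k,M)>\rho_k/2$, and $0<\varphi(z_k)<c|z_k-z|$. The gradient of $\varphi$ at $z_k$ is the unit vector $b_k:=P(z_k-z)/\varphi(z_k)\in L^\perp$. The optimality condition provides $\nu_k\in\Nl(z_k)$ with $|\nu_k+b_k|\le c$.

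A subsequence satisfies \eqref{seq}, because its limits obey $d(w,L)\le c<r$ and $|P_L\nu|\le c<r(1-c)\le r|\nu|$. Take $k$ and $S$ as in the hypothesis. Then $b_k=Pq$ for some $q\in S$ with $|q|\le h$, and
\[
0=\ang{\nu_k,q}\le-\ang{b_k,q}+ch=-1+ch<0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{La}]
The pairs of unit vectors in $L\times L^\perp$ form a compact set, and all of them are flat. By compactness and homogeneity, there are an $r>0$ and a finite family $\cS$ that covers
\[
O:=\{(z,w,\nu)\mid z\in B_r(\bz),\ d(w,L)<r|w|,\ |P_L\nu|<r|\nu|\}.
\]
Consider sequences as in \eqref{seq}, and take $T\in\cS$, $G$ and a subsequence from Lemma~\ref{L4}. The set $G$ contains a basis of $T^\perp$. Each basis vector belongs to $\Nl(z_k)$ for all $k$ in the subsequence. By the separation property at $z$, it is orthogonal to $z_k-z$ for large $k$. Thus $(z_k-z,\nu_k)\in T\times T^\perp$, and Lemma~\ref{LH} applies.
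\end{proof}

\subsection{Lipschitz manifolds}

We need two observations. The first is that
\begin{equation}\label{smooth}
\{z\}\times T_z\times T_z^\perp\subset\Gamma\quad\text{for all }z\in D\cap W.
\end{equation}
Indeed, let $w\in T_z$ and $\nu\in T_z^\perp$, and let $z+tq(t)$ be a point of $\Omega$ nearest to $z+t(w+\nu)$. As $t\downarrow0$, every cluster point $q$ of $q(t)$ lies in $T_z$ and satisfies $|w+\nu-q|\le|\nu|$. So $q=w$, and $\nu\in\Nl(z;w)$.

The second is that, for $z'\in\Omega\cap W$,
\begin{equation}\label{inv}
e\in T_{z''}\text{ for all $z''\in D$ near $z'$}\quad\Longrightarrow\quad\Nl(z')\subset e^\perp .
\end{equation}
To see this, write $e=(p,q)$ in the coordinates of $g$. Locally, $\nabla g(\xi)p=q$ for almost all $\xi$. By Fubini's theorem and continuity, $g(\xi+tp)=g(\xi)+tq$ locally. So each point of $\Omega$ near $z'$ is the midpoint of a segment in $\Omega$ parallel to $e$, which gives \eqref{inv}.

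\begin{proof}[Proof of Lemma~\ref{Lb}]
(i) Let $0\ne w\in L\cap T$, where $T=\lim T_{z_k}$ as in the definition of $\cT$. Since $\dim(L+T)<\dim X+\ell\le\dim Z$, there is a nonzero $\nu$ orthogonal to $L+T$. Suppose that a finite family $\cS$ covers a neighbourhood $O$ of $(\bz,w,\nu)$. For large $k$, $O$ meets $\{z_k\}\times T_{z_k}\times T_{z_k}^\perp$. By \eqref{smooth} and \eqref{cover}, $T_{z_k}\times T_{z_k}^\perp\subset S\times S^\perp$ for some $S\in\cS$, that is, $T_{z_k}\in\cS$. This is impossible for pairwise distinct spaces. Hence $(w,\nu)$ is curved.

(ii) For $r>0$, let $\cS_0$ be the family of those spaces $T_z$, $z\in D\cap B_r(\bz)$, that contain a unit vector at distance less than $2r$ from $L$. This family is finite for some $r$, since otherwise a sequence of distinct tangent spaces would converge to a member of $\cT$ that meets $L$ nontrivially. Fix such an $r$, and let $\cS$ consist of all intersections of members of $\cS_0$.

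Let $z\in\Omega\cap B_r(\bz)$, $|w|=1$ and $d(w,L)<r$. For $z'\in D$ and any unit vector $e$, the inclusion $T_{z'}^\perp\subset\Nl(z')$ gives
\begin{equation}\label{dist}
d(e,T_{z'})\le\theta(z',\R e).
\end{equation}
By \eqref{thin} and \eqref{dist}, there is a $w$-neighbourhood $V\subset B_r(\bz)$ of $z$ such that $T_{z'}\in\cS_0$ for all $z'\in D\cap V$.

The gap property holds on $V$. Given a unit vector $e$, let $\eps>0$ be smaller than all positive numbers among $d(e,S)$, $S\in\cS_0$. If $\theta(z',\R e)<\eps$ at some $z'\in\Omega\cap V$, the same holds at nearby points. By \eqref{dist} and \eqref{inv}, $\theta(z',\R e)=0$.

By Lemma~\ref{L5}(i), we can shrink $V$ so that $\Omega$ coincides in $V$ with a cone with apex $z$. Then $z''-z\in T_{z''}\in\cS_0$ for all $z''\in D\cap V$. Fix $z'\in\Omega\cap V$. Since $\cS_0$ is finite, $T_{z''}$ contains $z'-z$ for all $z''\in D$ close enough to $z'$, and such points $z''$ exist. Let $S\in\cS$ be the intersection of the members of $\cS_0$ that contain $z'-z$. It lies in all these spaces $T_{z''}$. By \eqref{inv},
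\[
z'-z\in S,\qquad\Nl(z')\subset S^\perp .
\]
A sequence converging to $z$ in the direction $w$ eventually enters $V$. So Lemma~\ref{LH} applies.
\end{proof}

\begin{proof}[Proof of \eqref{pt}]
By Theorem~\ref{T1}, $\rad{SR}{lin}(z)\ge\srgc(z)$ for $z\in\Omega$ near $\bz$. The right-hand side is lower semicontinuous in $z$, because limits of curved pairs of unit vectors are curved. This proves `$\le$' in \eqref{pt}.

For the converse, let $D$ correspond to the points $\xi$ near which $g$ is $C^2$, and such that either $\nabla^2g(\xi)\ne0$ or $g$ is affine near $\xi$. As $g$ is semialgebraic, these points have full measure, and those of the second kind yield only finitely many tangent spaces. So every $T\in\cT$ is a limit of tangent spaces at points of the first kind converging to $\bz$. In view of \eqref{EY}, it suffices to prove the following at such a point $z$: if $L_B\cap T_z\ne\{0\}$, then there are subspaces $L$ arbitrarily close to $L_B$ for which \eqref{adm} fails at $z$ for every $\kappa$.

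Take nonzero $w\in L_B\cap T_z$ and $\nu\perp L_B+T_z$. Writing $w=(p,\nabla g(\xi)p)$ in the coordinates of $g$, put
\[
\beta(w,\nu):=\ang{\nu,(0,\nabla^2g(\xi)(p,p))}.
\]
This is a nonzero polynomial on $T_z\times T_z^\perp$. After moving $(w,\nu)$ slightly within this space and rotating $L_B$, we obtain a subspace $L$ with $w\in L\subset\nu^\perp$ and $\beta(w,\nu)\ne0$. In the space $\nu^\perp/\R w$, the dimensions of $L/\R w$ and $T_z/\R w$ add up to at most $\dim Z-2$. A further small change of $L$ therefore gives $L\cap T_z=\R w$.

Now $z$ is isolated in $\Omega\cap(z+L)$. Otherwise, some sequence $z_k$ in this set would converge to $z$ in the direction $\pm w$, and
\[
0=\frac{\ang{\nu,z_k-z}}{|z_k-z|^2}\to\frac{\beta(w,\nu)}{2|w|^2}\ne0 .
\]
On the other hand, $w\in L$ is tangent to $\Omega$ at $z$. So \eqref{adm} fails.
\end{proof}

\subsection{Quadratic and smooth perturbations}

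We prove Theorem~\ref{T3}. For $f\in\mathcal F_{C^1}$, the local diffeomorphism $(x,y)\mapsto(x,y+f(x))$ takes $\gph F$ to $\gph(F+f)$. It transforms directional normals, and hence $\Gamma$, by the rule
\begin{equation}\label{shear}
(u,v)\mapsto(u,v+\nabla f(x)u),\qquad(x^*,-y^*)\mapsto(x^*+\nabla f(x)^*y^*,-y^*).
\end{equation}
In particular, it preserves semismoothness*.

Let $\|\nabla f(\bx)\|<\srgg(\bx,\by)$. Then the set $\Gamma$ of $F+f$ contains no triple $(\bz,w,\nu)$ with nonzero $w\in L_0$ and $\nu\in L_0^\perp$. By compactness, for small $r$ there are no sequences satisfying \eqref{seq} for $\gph(F+f)$ and $L=L_0$. By Lemma~\ref{LH}, $F+f$ is subregular around $\bz$. Hence
\[
\srgg(\bx,\by)\le\Rad{uSR}{C^1}\le\Rad{uSR}{quad}.
\]

Conversely, let $(\bz,w,\nu)\in\Gamma$, where $w=(u,v)\in L_B$ and $\nu=(x^*,-y^*)\in L_B^\perp$ are unit vectors. Then $u\ne0$ and $y^*\ne0$. Put
\[
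Q(x):=\tfrac12\ang{u,x-\bx}^2y^* .
\]
We claim that $(w,\nu)$ is curved at $\bz$ for $F$ or for $F+Q$. Applying \eqref{upper} to that mapping then gives $\Rad{uSR}{quad}\le\|B\|$, which finishes the proof.

Suppose that the pair is flat for both mappings. Approximate $(\bz,w,\nu)$ by a triple formed by a point $z=(x,y)$, a unit direction $w'=(u',v')$ and an element of $\Nl(z;w')$. Lemmas~\ref{L4} and~\ref{L2}(i) provide points $z_k=(x_k,y_k)\to z$ in the direction $w'$, and a fixed vector $\nu'=(x'^*,-y'^*)$ close to $\nu$, such that $(z_k,w',\nu')\in\Gamma$ for all $k$.

Let $(w_k,\nu_k)$ be the image of $(w',\nu')$ under \eqref{shear} with $f=Q$ and $x=x_k$. We have $\nabla Q(\bx)=0$. So, if the approximations are close enough, flatness for $F+Q$ places these pairs, for large $k$, in finitely many sets $S\times S^\perp$. Along a subsequence $S$ is fixed, and then
\[
0=\ang{\nu_j,w_k}=\ang{u,x_j-x_k}\ang{u,u'}\ang{y'^*,y^*}\quad\text{for all }j,k .
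\]
The last two factors are nonzero, so $\ang{u,x_k-x}$ is constant, and hence zero. This contradicts the convergence of $x_k$ to $x$ in the direction $u'$, as $\ang{u,u'}\ne0$.\qed

\subsection{Infinite radii}

We prove Corollary~\ref{C1}. If $\gph F$ is polyhedral near $\bz$, both radii are infinite by Robinson's theorem \cite{Rob}.

Conversely, let both radii be infinite, and suppose that some pair is curved at $\bz$. Take $T$ and $G$ from Lemma~\ref{LU}, and note that $\{0\}\ne T\ne Z$. Assume first that $T$ neither contains $\{0\}\times Y$ nor is contained in it. Then the pairs $((u,v),(x^*,-y^*))$ with $u\ne0$ and $y^*\ne0$ are open and dense in $T\times T^\perp$, so one of them is obstructing. Since $\ang{x^*,u}=\ang{y^*,v}$, there is a $B$ with $Bu=-v$ and $B^*y^*=-x^*$ \cite[Proposition~2.2]{DGKO}. Then $L_B$ is not admissible, a contradiction.

So $T$ is comparable by inclusion with $\{0\}\times Y$. The same argument for $F^{-1}$ shows that it is comparable with $X\times\{0\}$. Only $\{0\}$ and $Z$ have both properties. Hence there are no curved pairs at $\bz$.

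By compactness and homogeneity, a finite family $\cS$, which we take to contain $\{0\}$ and $Z$, covers $V\times Z\times Z$ for some open neighbourhood $V$ of $\bz$. Given a unit vector $w$, let $\delta>0$ be smaller than all positive numbers among $d(w,S)$, $S\in\cS$. Suppose that $z\in\Omega\cap V$, $\theta(z,\R w)<\delta$ and $\nu\in\Nl(z)$. The pair $(w',\nu')$ from Lemma~\ref{L3} lies in some $S\times S^\perp$, and this $S$ contains $w$. Hence $\ang{\nu,w}=0$. Thus $\Omega$ has the gap property on $V$, and Lemma~\ref{L5}(ii) completes the proof.\qed

\end{document}
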